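\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Obj}{\mathrm{Obj}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\hth}{\widehat\theta}
\newcommand{\tM}{\widetilde M}

\title{Optimal Selection of Bandit Algorithms\\ with Pivotal Simulator Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exploration parameter of an online algorithm is often tuned in a simulator fitted to offline data. For UCB and Thompson Sampling in two-armed Gaussian bandits, Guo, Xu, Xu and Zhang (2026) proved that averaging over an ensemble of simulators improves on single-simulator (Plug-In) selection, from polynomial to logarithmic regret, with limiting probability at least $1/4$. Using ensembles that also perturb the variance, we raise this probability to $1/2$ for any number of arms, compute it exactly for finite ensembles, and show that no rule can do better. We then study the regret averaged over the offline data. Up to powers of $\log\log T$, matching the best parameter at horizon $T$ takes $\log^2T$ offline samples for Plug-In and for the ensemble analyzed by Guo et al., and $\log^{3/2}T$ samples for the parametric bootstrap. A \emph{pivotal} ensemble needs only $\omega(\log T)$ samples, and every rule needs that many. With order $\log T$ samples and a wide enough candidate range, the pivotal ensemble has logarithmic regret with the optimal constant, while the other three rules have polynomial regret.
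\end{abstract}

\section{Introduction}

Before a bandit algorithm is deployed, someone has to decide how much it will explore. When logged data are available, one can fit a simulator, run the candidates in it, and keep the winner \citep{mandel}. This \emph{Plug-In} rule treats the fit as the truth. If the fit understates the noise, the winner explores too little, and its regret after deployment is polynomial in the horizon $T$.

\citet{guo} analyze a remedy, \emph{Uncertainty-Aware} (UA) selection, which scores each candidate on an ensemble of perturbed simulators. Their main theorem (Theorem~3 there) concerns UCB and Thompson Sampling (TS) with two Gaussian arms, and an infinite ensemble that perturbs the arm means. It states that UA almost surely has no worse regret growth than Plug-In. It also states that UA improves the growth from polynomial to logarithmic with probability at least $1/4$, in the limit of many offline samples.

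That theorem leaves open whether $1/4$ can be improved. It also conditions on a fixed dataset, so it does not control the expected regret of the whole procedure or say how much data a given horizon calls for. We answer these questions for both algorithms and any number of arms.

\begin{enumerate}[leftmargin=*]
\item \textbf{The optimal probability of improvement.} If the ensemble also perturbs the variance, $n$ members give the limiting probability $\frac12-\frac{1-2^{-n-1}}{n+1}$. This exceeds $1/4$ already for $n=3$, and no rule has a limit above $1/2$ (Theorem~\ref{thm:fixed}).
\item \textbf{A polynomial-to-logarithmic improvement in expectation.} With order $\log T$ offline samples, a pivotal ensemble has logarithmic regret after averaging over the data. Plug-In, the ensemble analyzed by \citet{guo}, and the parametric bootstrap all have polynomial regret. We also find the order of the sample size at which each rule matches the best parameter (Theorem~\ref{thm:joint} and Corollary~\ref{cor:rates}).
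\item \textbf{A matching lower bound.} The sample size needed by the pivotal ensemble and its leading constant are both optimal among selection rules (Theorem~\ref{thm:lower}).
\end{enumerate}
These results rest on a two-sided regret formula for UCB and TS that stays accurate near the critical exploration level (Theorem~\ref{thm:regret}).

\section{Problem setup}

Throughout, $L=\log T$ and $\ell=\log L$. The standard normal distribution function and density are $\Phi$ and $\phi$. The letters $c,C$ denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

\medskip\noindent\textbf{Environments.}
An environment is $\nu=(\cN(\mu_a,\sigma_a^2))_{a\le K}$, with $K\ge2$ fixed. If its best arm is unique, label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and put
\[
\Delta_a=\mu_1-\mu_a,\qquad \Delta=\Delta_2,\qquad \tau^2=\sigma_1^2,\qquad H(\nu)=\sum_{a\ge2}\frac2{\Delta_a}.
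\]
Let $\cE(A)$ be the set of environments with a unique best arm and with $|\mu_a|\le A$ and $\sigma_a^2\in[1/A,A]$ for all $a$. The true environment $M^*$ has a unique best arm and a common variance $\sigma^2$.

\medskip\noindent\textbf{Candidate algorithms.}
Let $N_a(t)$ count the pulls of arm $a$ up to round $t$, and let $\overline Y_{a,k}$ be the mean of its first $k$ rewards. Both algorithms pull every arm once. In each round $t>K$ they pull an arm that maximizes the index
\[
I_a(t)=\overline Y_{a,k}+\sqrt{\theta/k}\;\xi_{a,t},\qquad k=N_a(t-1).
\]
For UCB, $\xi_{a,t}=\sqrt{2\log t}$. For TS, the $\xi_{a,t}$ are independent standard normals. The parameter ranges over $\Theta=[\underline\theta,\overline\theta]$, where $0<\underline\theta<\sigma^2<\overline\theta<\infty$, and $\Pi$ denotes projection onto $\Theta$. These are the candidates of \citet{guo}. The regret is $\Reg_T(\theta;\nu)=\sum_a\Delta_a\E N_a(T)$.

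\medskip\noindent\textbf{Offline dataset.}
The data are $m\ge2$ independent rewards from each arm of $M^*$. The fitted simulator is $\widehat M=(\cN(\widehat\mu_a,\widehat\sigma_a^2))_a$, where $\widehat\mu_a$ is the sample mean. In the \emph{armwise} fit, $\widehat\sigma_a^2$ is the unbiased sample variance of arm $a$, and we set $d=m-1$. In the \emph{pooled} fit, every $\widehat\sigma_a^2$ is the average of these $K$ variances, and we set $d=K(m-1)$. \citet{guo} use the first fit in their theory and the second in their simulations. We write $W$ for a $\chi^2_d/d$ variable. Under either fit, $\widehat\sigma_a^2/\sigma^2$ has the law of $W$, and the variance estimates are independent of $\widehat\mu$.

\medskip\noindent\textbf{Ensembles.}
A member $\tM$ of an ensemble has parameters
\[
\widetilde\mu_a=\widehat\mu_a+\widehat\sigma_aZ_a/\sqrt m,\qquad \widetilde\sigma_a^2=\widehat\sigma_a^2V_a .
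\]
Here $Z$ is a standard normal vector, and $Z$, $V$ and the data are independent. The $V_a$ are independent for the armwise fit and equal for the pooled fit. We compare three laws:
\[
\text{mean-only: }V_a=1,\qquad \text{bootstrap: }V_a\sim W,\qquad \text{pivotal: }V_a\sim1/W .
\]
The mean-only ensemble is the one analyzed by \citet{guo}. The bootstrap ensemble is obtained by refitting on fresh data from $\widehat M$. The pivotal ensemble reflects the bootstrap variance about the fitted one on the logarithmic scale.

\medskip\noindent\textbf{Selection rules.}
Each rule has an objective $\Obj(\theta)$, and returns any measurable $\hth\in\Theta$ whose objective is within $1$ of the infimum. Plug-In uses $\Reg_T(\theta;\widehat M)$. The \emph{$n$-member} UA rule uses the average regret over $\widehat M$ and $n$ independently drawn members. The \emph{population} UA rule uses $\E[\Reg_T(\theta;\tM)\mid\text{data}]$.

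\subsection{Related work}

The closest work is \citet{guo}, whose model, rules and comparison statistic we adopt. That too small a UCB bonus causes polynomial regret goes back to \citet{audibert}; see also \citet{salomon}. \citet{fanfragile} trace this effect to underestimation of the best arm. \citet{fantypical} prove laws of large numbers and central limit theorems for the pull counts of UCB and TS, and \citet{han} give precise regret approximations for UCB. Theorem~\ref{thm:regret} controls the typical and the rare trajectories together, with an additive error small enough to locate the minimizer. Its proof refines the low-first-reward construction of \citet{guo}. It also uses the posterior-odds argument of \citet{agrawal} and a first-passage calculation of the kind found in nonlinear renewal theory \citep{woodroofe}.

\citet{sharma} show that, without offline data, no procedure matches the best UCB parameter on all Gaussian instances of unknown variance. They then bound the number of related tasks needed to tune UCB to a given additive error. We use data from a single environment and ask for a regret ratio that tends to one. \citet{praharaj} use simulators fitted to offline data for inference on a bandit algorithm's average reward.

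The statistical idea behind the pivotal ensemble is classical. \citet{hall} explains the advantage of bootstrapping a pivot. The law of $\widehat\sigma^2/W$ is the posterior of $\sigma^2$ under the right-invariant prior, which gives exactly calibrated prediction \citep{severini}. The resulting inflation factor has the form of the index of \citet{burnetas} and \citet{cowan} for bandits with unknown variance. In that setting, \citet{honda} showed that the prior on the variance decides whether TS is optimal. Those algorithms estimate the variance online. Our candidates do not, and the inflation arises from averaging simulated regret.

\section{Plug-In vs.\ UA selection with a fixed dataset}

\subsection{Regret is an exploration cost plus a trapping cost}

Let $x_T=\sqrt{2L}$ for UCB, and let $x_T$ solve $\Phi(-x_T)=1/T$ for TS. In both cases $x_T^2=2L+O(\ell)$. Define
\[
B(\theta;\nu)=T\exp\Big\{-\frac{(\sqrt\theta\,x_T+\Delta)^2}{2\tau^2}\Big\}.
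\]
This quantity measures the cost of a first reward so low that the best arm is never pulled again.

\begin{theorem}[Two-sided regret formula]\label{thm:regret}
Consider UCB or TS, and fix $A\ge1$. The following hold for large $T$, uniformly over $\theta\in\Theta$ and $\nu\in\cE(A)$.
\begin{enumerate}[label=(\roman*)]
\item For arbitrary gaps,
\[
\frac{c\,\Delta\,B(\theta;\nu)}{\sqrt L}\le\Reg_T(\theta;\nu)\le CL\,T^{(1-\theta/\tau^2)_+}\sum_{a\ge2}\Big(\Delta_a+\frac1{\max\{\Delta_a,1/T\}}\Big).
\]
The upper bound does not require the bound on the means.
\item If $\Delta\ge1/A$, then
\[
\frac{c\,B(\theta;\nu)}{\sqrt L}-C\ell\le\Reg_T(\theta;\nu)-\theta H(\nu)L\le C\,B(\theta;\nu)+C\ell .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:regret}. We will use two properties of $B$, which hold uniformly on $\cE(A)$ for large $T$:
\begin{equation}\label{eq:B}
\log B=(1-\theta/\tau^2)L+O(\sqrt L),\qquad B\le1\ \text{ if }\theta\ge\tau^2\text{ and }\Delta\ge1/A .
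\end{equation}
The second follows from $B\le Te^{-x_T^2/2}e^{-x_T\Delta/\tau}$ and $Te^{-x_T^2/2}\le C\sqrt L$. Theorem~\ref{thm:regret} therefore extends the polynomial and logarithmic regimes of \citet[Theorem~1]{guo} to $K$ arms. It also gives the regret of the best parameter:
\[
R_T^*:=\inf_{\theta\in\Theta}\Reg_T(\theta;M^*)=(1+o(1))\,\sigma^2H(M^*)L .
\]

\subsection{Perturbing the variance maximizes the chance of improvement}

Fix $m$. Following \citet{guo}, compare the two rules through
\[
G=\liminf_{T\to\infty}\frac{\log\Reg_T(\hth_{\rm plug};M^*)}{\log\Reg_T(\hth_{\rm UA};M^*)} .
\]
A finite ensemble is drawn once and used for every $T$. Let $q=\PP(W<1)$, which tends to $1/2$ as $m\to\infty$.

\begin{theorem}[Optimal probability of improvement]\label{thm:fixed}
Consider UCB or TS, with any $K\ge2$ and $m\ge2$.
\begin{enumerate}[label=(\roman*)]
\item For each ensemble and either fit, the $n$-member rule has $G\ge1$ almost surely.
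\item For the $n$-member pivotal rule with the pooled fit,
\[
\PP(G=\infty)=q-\frac{1-(1-q)^{n+1}}{n+1},
\]
and its regret is $O(\log T)$ with probability greater than $n/(n+1)$. For the $n$-member bootstrap or pivotal rule with either fit,
\[
\lim_{m\to\infty}\PP(G=\infty)=\frac12-\frac{1-2^{-n-1}}{n+1},\qquad \lim_{n\to\infty}\PP(G=\infty)=q .
\]
\item Every $\Theta$-valued selection rule, used in place of UA, has $\PP(G=\infty)\le q$.
\item The population mean-only rule with the armwise fit has $G\ge1$ almost surely and $\PP(G=\infty)\ge q(1-q^{K-1})$.
\end{enumerate}
\end{theorem}

The main theorem of \citet{guo} is the case $K=2$ of part (iv). Parts (i) and (ii) keep its almost sure guarantee and raise its probability, to $17/64$ with three members and to $1/2$ in the limit. Part (iii) shows that this limit is optimal at every sample size. The reason behind (ii) is that a finite ensemble eventually selects the largest best-arm variance among its simulators, projected onto $\Theta$. The proof is in Appendix~\ref{app:selection}.

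\section{Beyond a fixed dataset: how much data each rule needs}

A small chance of polynomial regret can dominate an expectation. We therefore let $m$ grow with $T$ and study
\[
\cR_T=\E\,\Reg_T(\hth;M^*),
\]
where the expectation is over the offline data. Call a rule \emph{efficient} at $M^*$ if $\cR_T/R_T^*\to1$. In this section the UA rules are the population rules. Attach to each rule the function
\[
f(v)=\begin{cases}
v&\text{Plug-In and mean-only},\\[2pt]
\int_0^v\frac{2\,ds}{1+\sqrt{1+4s}}&\text{bootstrap},\\[4pt]
\log(1+v)&\text{pivotal}.
\end{cases}
\]
In every case $1/(1+v)\le f'(v)\le1$. For $v>0$ the first inequality is strict, except for the pivotal rule. Set
\[
\rho_T=\frac{2L}d,\qquad v_T=f^{-1}(\rho_T),\qquad \Gamma_T=L-\frac d2\log(1+v_T)\ \ge0 .
\]

\begin{theorem}[Expected regret of each rule]\label{thm:joint}
Consider UCB or TS. Suppose that $\rho_T\to\rho\in[0,\infty)$, and let $\lambda=\lim v_T/\rho_T$. Use either fit if $\rho=0$, and the pooled fit if $\rho>0$.
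\begin{enumerate}[label=(\roman*)]
\item For the three UA rules, and for Plug-In when $\rho=0$,
\[
\cR_T\le(\lambda+o(1))R_T^*+C\ell\sqrt L\,e^{\Gamma_T}.
\]
\item Suppose that $\underline\theta<\sigma^2e^{-\rho}$ and $\sigma^2e^{\rho}<\overline\theta$, as is automatic when $\rho=0$. Then all four rules satisfy
\[
\cR_T\ge(\lambda-o(1))R_T^*+L^{-C}e^{\Gamma_T}.
\]
\end{enumerate}
The constant $C$ depends only on $M^*$, $\Theta$ and $\rho$.
\end{theorem}

Here is the intuition. Write $u=(\sqrt\theta x_T+\widehat\Delta)^2/(2\widehat\sigma^2)$ for the exploration level in units of the fitted variance. The ensemble predicts a trapping cost of about $T\,\E e^{-u/V}$, and the rule raises $u$ until this prediction is small. The actual cost, averaged over datasets, is about $T\,\E e^{-uW}$. The factor $e^{\Gamma_T}$ is the ratio of the two, and it equals one when $V\sim1/W$. Appendix~\ref{app:selection} gives the proof.

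\begin{corollary}[Separation of the rules]\label{cor:rates}
Assume the conditions of Theorem~\ref{thm:joint}(ii).
\begin{enumerate}[label=(\roman*)]
\item If $\rho>0$, the pivotal rule has logarithmic expected regret, with
\[
\cR_T/R_T^*\to(e^\rho-1)/\rho .
\]
Each of the other three rules has $\cR_T\ge T^{\gamma-o(1)}$, where $\gamma=1-\rho^{-1}\log(1+f^{-1}(\rho))>0$.
\item If $d/L\to\infty$, the following holds for some $c>0$ depending on $M^*$ and $\Theta$.
\begin{center}\upshape
\begin{tabular}{llll}
\toprule
Rule&$\Gamma_T$&Efficient if&$\cR_T/R_T^*\to\infty$ if\\
\midrule
Plug-In, mean-only&$\sim L^2/d$&$d\ge3L^2/\ell$&$d\le cL^2/\ell$\\
Bootstrap&$\sim\frac43L^3/d^2$&$d\ge2L^{3/2}/\sqrt\ell$&$d\le cL^{3/2}/\sqrt\ell$\\
Pivotal&$0$&always&never\\
\bottomrule
\end{tabular}
\end{center}
\end{enumerate}
\end{corollary}

For example, take $\rho=1$, which means about $2\log T$ offline samples in total. The pivotal rule pays $e-1$ times the regret of the best parameter. For large $T$, Plug-In and the mean-only rule pay at least $T^{0.30}$, and the bootstrap pays at least $T^{0.11}$. The factor $e-1$ cannot be avoided.

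\begin{theorem}[Lower bound for all selection rules]\label{thm:lower}
Consider UCB or TS, and any possibly randomized map from the offline data to $\Theta$, which may depend on $T$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $2L/(Km)\to\rho\in(0,\infty)$ and $\sigma^2e^\rho<\overline\theta$. Let $M'$ have the means of $M^*$ and common variance $\sigma^2e^\rho$. If the rule has expected regret $T^{o(1)}$ when the truth is $M'$, then at $M^*$,
\[
\liminf_{T\to\infty}\cR_T/R_T^*\ge(e^\rho-1)/\rho .
\]
\item Fix the arm means. If the rule is efficient for every $\sigma^2\in(\underline\theta,\overline\theta)$, then $m/L\to\infty$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:joint}(i), the pivotal rule with the pooled fit satisfies the hypothesis of part (i) and attains both bounds.

\section{Discussion}

The benefit of an ensemble depends on how well it reproduces the rare errors of the variance estimate. Perturbing only the means leaves the order of the required sample size where Plug-In has it. The bootstrap removes the leading term of $\Gamma_T$, and the pivotal ensemble removes all of it.

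Our results have three limits. First, they are asymptotic in $\log T$, and we have not determined the constants in the first two thresholds of Corollary~\ref{cor:rates}(ii). Second, Theorem~\ref{thm:joint} concerns population ensembles; the number of members needed when $m$ grows with $T$ is open. Third, Theorem~\ref{thm:lower} concerns selection within the stated UCB and TS families. It does not cover algorithms that learn the variance online.

\appendix

\section{Theoretical analysis of UCB and Thompson Sampling}\label{app:regret}

We treat the two algorithms together. Constants depend only on $K$, $\Theta$ and $A$, and $T$ is large. A \emph{round} means a time $t\in(K,T]$.

\medskip\noindent\textbf{Notation.}
Draw all rewards $Y_{a,k}$ and all $\xi_{a,t}$ in advance. Put $r=\sqrt\theta/\tau$ and $\varepsilon_{a,k}=\sqrt k(\overline Y_{a,k}-\mu_a)/\sigma_a$. Then
\begin{equation}\label{eq:index}
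I_a(t)=\mu_a+\frac{\sigma_a\varepsilon_{a,k}+\sqrt\theta\,\xi_{a,t}}{\sqrt k},\qquad k=N_a(t-1).
\end{equation}
Let $w(x)=e^{x_+^2/2}$ for UCB and $w(x)=1/\Phi(-x)$ for TS. For $j\ge2$, let $x_j\ge0$ solve $w(x_j)=j$; this agrees with the definition of $x_T$. Mills' bounds state that $\Phi(-x)\asymp e^{-x^2/2}/(1+x)$ for $x\ge0$. They give
\begin{equation}\label{eq:w}
w(x)\asymp(1+x)^\iota e^{x^2/2},\qquad w'(x)\le C(1+x)w(x)\qquad(x\ge0),
\end{equation}
where $\iota=0$ for UCB and $\iota=1$ for TS.

\medskip\noindent\textbf{Good events.}
Set $t_0=\lceil L^5\rceil$ and $z_\pm=\sqrt{2L\pm12\ell}$. Each event below requires its conditions for every arm $a$.
\begin{itemize}
\item[$F_0$:] $|\xi_{a,t}|\le3\sqrt L$ and $|\varepsilon_{a,k}|\le3\sqrt L$ for all $t,k\le T$.
\item[$F_1$:] $|\xi_{a,t}|\le L^{1/4}$ and $|\varepsilon_{a,k}|\le L^{1/4}$ for all $t,k\le t_0$.
\item[$F_2$:] $\xi_{a,t}\le z_+$ in all rounds; $\xi_{a,t}\ge z_-$ in at least $L^5$ rounds; and $\xi_{a,t}\ge L^{1/3}$ in at least $L^5$ rounds $t\le\sqrt T$.
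\end{itemize}
Let $F=F_0\cap F_1\cap F_2$. For UCB, the conditions on $\xi$ hold deterministically. For TS, the two counts in $F_2$ are binomial with means at least $cL^{11/2}$. Union bounds and Chebyshev's inequality give $\PP(F_0^c)\le T^{-3}$ and $\PP(F^c)\le L^{-2}$.

Call a round \emph{mature} if the arm $A_t$ pulled in it has at least $L^4$ earlier pulls. From \eqref{eq:index} we obtain two facts.
\begin{enumerate}[label=(\alph*)]
\item Let $g>0$. On $F_0$, arm $a$ is pulled with index at least $\mu_a+g$ in at most $CL/g^2$ rounds. On $F_1$, this happens in at most $C\sqrt L/g^2$ rounds up to $t_0$.
\item Fewer than $L^5$ rounds are not mature. In a mature round, every index is at most $\mu_{A_t}+CL^{-3/2}$, provided that arm $A_t$ satisfies the conditions of $F_0$.
\end{enumerate}
Finally, let $Q(g)$ be the number of rounds in which all indices are below $\mu_1-g$.

\subsection{Main result and proof}

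\begin{proof}[Proof of Theorem~\ref{thm:regret}]
\textbf{Part (i).} On $\{N_1(T)=1\}$ we have $\sum_a\Delta_aN_a(T)\ge\Delta(T-1)$, so Lemma~\ref{lem:trap} gives the lower bound.

A round in which arm $a\ge2$ is pulled either has $I_a(t)\ge\mu_a+\Delta_a/2$ or is counted by $Q(\Delta_a/2)$. By (a) and Lemma~\ref{lem:low}(i),
\[
\E N_a(T)\le2+CL\Delta_a^{-2}+\E Q(\Delta_a/2)\le C(1+\Delta_a^{-2})L\,T^{(1-r^2)_+}.
\]
Multiply by $\Delta_a$. When $\Delta_a<1/T$, use $\Delta_aN_a(T)\le1$ instead. This argument uses no bound on the means.

\medskip\noindent\textbf{Part (ii), lower bound.} For $a\ge2$ define
\[
\kappa_a^\pm=\min\big\{k\ge1:\ \overline Y_{a,k}+z_\pm\sqrt{\theta/k}\le\mu_1\mp1/L\big\},
\]
and let $\bar\kappa_a^\pm$ be the truncations given by Lemma~\ref{lem:passage}. On $F$, fact (b) shows that some mature round has $\xi_{a,t}\ge z_-$. In that round $I_a(t)\le\mu_1+1/L$. Hence $N_a(T)\ge N_a(t-1)\ge\kappa_a^-$.

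Let $R=\sum_a\Delta_aN_a(T)$, and choose $C_0$ so that $\sum_{a\ge2}\Delta_a\bar\kappa_a^-\le C_0L$ always. Outside an event of probability $CL^{-2}$, we have $\min\{R,C_0L\}\ge\sum_{a\ge2}\Delta_a\bar\kappa_a^-$. Lemmas~\ref{lem:passage} and~\ref{lem:trap} now give
\[
\E\min\{R,C_0L\}\ge\theta HL-C\ell,\qquad
\E(R-C_0L)_+\ge\frac{\Delta T}2\,\PP(N_1(T)=1)\ge\frac{cB}{\sqrt L}.
\]
Adding these proves the lower bound.

\medskip\noindent\textbf{Part (ii), upper bound.} Let $S$ count the rounds in which a suboptimal arm is pulled with index below $\mu_1-\Delta/2$. By (a), for every $a\ge2$,
\begin{equation}\label{eq:S}
N_a(T)\le CL+S\ \text{ on }F_0,\qquad N_a(t_0)\le C\sqrt L+S\ \text{ on }F_1 .
\end{equation}
Fix $a\ge2$ and work on $F\cap\{\kappa_a^+=\bar\kappa_a^+\ge2c_1L\}$, with $c_1$ from Lemma~\ref{lem:passage}.

Suppose first that $S\le c_1L$. Then \eqref{eq:S} gives $N_a(t_0)\le\kappa_a^+$ and $N_1(t_0)\ge L^4$. Thus $I_1(t)>\mu_1-1/L$ for all $t>t_0$. On the other hand, $I_a(t)\le\mu_1-1/L$ whenever $N_a(t-1)=\kappa_a^+$. So $N_a(T)\le\kappa_a^+$. If instead $S>c_1L$, then \eqref{eq:S} gives $N_a(T)\le CS$.

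On the rest of $F_0$, which has probability at most $2L^{-2}$, use \eqref{eq:S}. Off $F_0$, use $N_a(T)\le T$. Altogether,
\begin{equation}\label{eq:Nupper}
\E N_a(T)\le\E\bar\kappa_a^++C\,\E[S;F_0]+C .
\end{equation}

It remains to bound $S$. By (a), on $F_0$ at most $j-1$ rounds pull a suboptimal arm with index at least $\mu_2+L^{-1/2}$, where $j=\lceil CL^2\rceil$. Therefore
\[
S\le\min\{j-1,Q(\Delta/2)\}+Q(\Delta-L^{-1/2})\qquad\text{on }F_0 .
\]
Apply Lemma~\ref{lem:low}(ii) at level $T$ to the last term. Shifting $\Delta$ by $L^{-1/2}$ changes $B$ by a bounded factor, so this term has mean at most $C(1+B)$.

By the same lemma, the first term has mean at most $C(1+je^{-r^2x_j^2/2-cx_j})$. This is at most $C(1+j^{1-r^2})$, because $e^{-x_j^2/2}\le C(1+x_j)/j$. If $1-r^2\le1/\ell$, then $j^{1-r^2}\le C$. Otherwise \eqref{eq:B} gives $\log B\ge L/\ell-C\sqrt L$, so $j\le B$. In both cases $\E[S;F_0]\le C(1+B)$. Insert this and Lemma~\ref{lem:passage} into \eqref{eq:Nupper}, multiply by $\Delta_a$, and sum over $a$.
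\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}[Rounds with low indices]\label{lem:low}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $g>0$, we have $\E Q(g)\le C(1+g^{-2})L\,T^{(1-r^2)_+}$.
\item For $g\in[1/(2A),2A]$ and every integer $j\ge2$,
\[
\E\min\{j-1,Q(g)\}\le C\Big(1+j\exp\Big\{-\frac{(\sqrt\theta x_j+g)^2}{2\tau^2}\Big\}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta=g/\tau$ and $X_k=(-\varepsilon_{1,k}-\delta\sqrt k)/r$. When $N_1(t-1)=k$, the inequality $I_1(t)<\mu_1-g$ is equivalent to $\xi_{1,t}<X_k$. Let $Q_k$ count the rounds of $Q(g)$ with $N_1(t-1)=k$. Writing $\E_Y$ for expectation given all rewards, we claim that
\[
\E_YQ_k\le w(X_k)-1 .
\]
For UCB, every counted round satisfies $2\le t<w(X_k)$, which proves the claim.

For TS, let $J_t$ indicate that $N_1(t-1)=k$ and that all suboptimal indices are below $\mu_1-g$. Given the rewards, $J_t$ is independent of $\xi_{1,t}$. If $J_t=1$ and $\xi_{1,t}\ge X_k$, then arm $1$ is pulled, so this occurs at most once. With $p=\Phi(-X_k)$, we obtain $p\,\E_Y\sum_tJ_t\le1$. Hence $\E_YQ_k=(1-p)\E_Y\sum_tJ_t\le1/p-1$, as claimed.

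By Jensen's inequality and $w(-\infty)=1$,
\[
\E\min\{j-1,Q(g)\}\le\sum_{k\ge1}\E\big[\min\{j,w(X_k)\}-1\big]
=\sum_{k\ge1}\int_{-\infty}^{x_j}w'(x)\,\Phi(-rx-\delta\sqrt k)\,dx .
\]
For $x<0$ we have $w'(x)\le4\phi(x)$. That range contributes at most $4\sum_k\Phi(-\delta\sqrt{k/(1+r^2)})\le C\delta^{-2}$. For $x\ge0$, Mills' bound and \eqref{eq:w} show that the integrand is at most
\[
Cw(x)e^{-(rx+\delta\sqrt k)^2/2}\le Cw(x)e^{-(rx+\delta)^2/2}e^{-\delta^2(k-1)/2}.
\]
Summing over $k$ gives
\begin{equation}\label{eq:Q}
\E\min\{j-1,Q(g)\}\le C(1+g^{-2})\Big(1+\int_0^{x_j}w(x)e^{-(rx+\delta)^2/2}\,dx\Big).
\end{equation}

For (i), take $j=T$. We have $Q(g)\le T-1$ and $x_T^2\le2L$, and the integrand in \eqref{eq:Q} is at most $C(1+x)T^{(1-r^2)_+}$.

For (ii), the integrand is comparable to $(1+x)^\iota e^{h(x)}$, where $h(x)=\alpha x^2-\beta x$, $\alpha=(1-r^2)/2$ and $\beta=r\delta\asymp1$. Where $\alpha x\le3\beta/4$, we have $h(x)\le-\beta x/4$, so that part of the integral is bounded. The rest of $[0,x_j]$, if nonempty, is an interval ending at $x_j$ on which $h'\ge\beta/2$. It contributes at most $C(1+x_j)^\iota e^{h(x_j)}\le Cje^{-(rx_j+\delta)^2/2}$.
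\end{proof}

\begin{lemma}[First passage]\label{lem:passage}
Let $\Delta\ge1/A$, and let $\kappa$ be one of the times $\kappa_a^\pm$. There are a constant $c_1>0$ and a truncation $\bar\kappa\le CL$ of $\kappa$ such that
\[
\PP(\kappa=\bar\kappa\ge2c_1L)\ge1-L^{-2},\qquad \E\bar\kappa=2\theta L/\Delta_a^2+O(\ell).
\]
\end{lemma}

\begin{proof}
Put $D=\Delta_a\mp1/L$, $k_0=\theta z_\pm^2/D^2$ and $U_k=k(\mu_a-\overline Y_{a,k})$. Then $k_0=2\theta L/\Delta_a^2+O(\ell)$, the walk $U_k$ is centered, and
\[
\kappa=\min\{k\ge1:\ Dk+U_k\ge D\sqrt{k_0k}\}.
\]
Let $k_1=\lceil4k_0\rceil$ and $\bar\kappa=\min\{\kappa,k_1\}$. With probability at least $1-L^{-2}$, we have $|U_k|\le C\sqrt{k\ell}$ and $|U_k-U_{k-1}|\le C\sqrt\ell$ for all $k\le k_1$. Work on this event.

The defining inequality holds at $k_1$, so $\kappa=\bar\kappa$. The boundary is increasing, so the overshoot at $\kappa$ is at most one increment. This gives
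\[
D\sqrt\kappa\,(\sqrt\kappa-\sqrt{k_0})=-U_\kappa+O(\sqrt\ell).
\]
Hence $|\sqrt\kappa-\sqrt{k_0}|\le C\sqrt\ell$, and in particular $\kappa\ge k_0/2\ge2c_1L$. Moreover,
\[
\kappa-k_0=2\sqrt\kappa(\sqrt\kappa-\sqrt{k_0})-(\sqrt\kappa-\sqrt{k_0})^2=-2U_\kappa/D+O(\ell).
\]
Optional stopping gives $\E U_{\bar\kappa}=0$ and $\E U_{\bar\kappa}^2\le CL$. By $\bar\kappa\le CL$ and the Cauchy--Schwarz inequality, the exceptional event contributes $O(1)$ to the means of both $\bar\kappa-k_0$ and $U_{\bar\kappa}$. Thus $\E\bar\kappa=k_0+O(\ell)$.
\end{proof}

\begin{lemma}[Trapping the best arm]\label{lem:trap}
For every $\nu\in\cE(A)$, we have $\PP(N_1(T)=1)\ge cB(\theta;\nu)/(T\sqrt L)$.
\end{lemma}

\begin{proof}
Consider three independent events:
\begin{itemize}
\item[$E_1$:] $Y_{1,1}\le\mu_2-L^{-1/2}-\sqrt\theta x_T$.
\item[$E_2$:] $\xi_{1,t}\le x_T$ for $t\le T$, and $\xi_{1,t}\le\sqrt{3L/2}$ for $t\le\sqrt T$.
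\item[$E_3$:] the conditions of $F$ hold for all arms $a\ge2$.
\end{itemize}
Mills' bound gives $\PP(E_1)\ge cB/(T\sqrt L)$. For UCB, $E_2$ always holds. For TS, $\PP(E_2)\ge(1-1/T)^T-T^{-1/4}\ge1/4$. Also $\PP(E_3)\ge1/2$. It suffices to show that $N_1(T)=1$ on the intersection.

As long as arm $1$ has one pull,
\[
I_1(t)\le\mu_2-L^{-1/2},\qquad\text{and}\qquad I_1(t)\le\mu_2-c\sqrt L\ \text{ if }t\le\sqrt T .
\]
During this time the most pulled suboptimal arm has at least $(t-2)/(K-1)$ pulls. Its index is at least $\mu_2-CL^{1/4}$: use \eqref{eq:index} with $F_1$ for $t\le t_0$ and with $F_0$ for $t>t_0$, and recall that the means are bounded. By induction, arm $1$ is not pulled in any round $t\le\sqrt T$.

By $F_2$ and (b), some mature round $t\le\sqrt T$ has $\xi_{2,t}\ge L^{1/3}$. A suboptimal arm is pulled in it, so $I_2(t)\le\mu_2+CL^{-3/2}$. If $N_2(t-1)\le L^3$, then $F_1$ would give $I_2(t)\ge\mu_2+cL^{1/3}L^{-3/2}$, a contradiction. Hence arm $2$ has more than $L^3$ pulls by time $\sqrt T$. In all later rounds, $F_0$ gives $I_2(t)\ge\mu_2-C/L>\mu_2-L^{-1/2}$. So arm $1$ is never pulled again.
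\end{proof}

\section{Theoretical analysis of the selection rules}\label{app:selection}

\subsection{Main results and proofs}

\subsubsection{A fixed dataset}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\textbf{The selected parameter.} Almost surely, each of the $n+1$ simulators has a unique best arm and positive variances. Fix such a realization; constants may depend on it. Let $\tau_i^2$ be the variance of the best arm of simulator $i$, where $i=0$ is $\widehat M$, and let $s^2=\max_i\tau_i^2$. We show that
\begin{equation}\label{eq:limits}
\hth_{\rm plug}\to\Pi(\tau_0^2),\qquad \hth_{\rm UA}\to\Pi(s^2).
\end{equation}
The first limit is the case $n=0$ of the second. Averaging Theorem~\ref{thm:regret}(ii) over the simulators gives
\[
c\bar B(\theta)/\sqrt L-C\ell\le\Obj(\theta)-\theta\bar HL\le C\bar B(\theta)+C\ell ,
\]
where $\bar H>0$ and, by \eqref{eq:B}, $\bar B(\theta)=T^{1-\theta/s^2+o(1)}$ uniformly on $\Theta$.

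If $s^2\le\overline\theta$, then $\bar B(\Pi(s^2))\le1$. Comparing $\hth$ with $\Pi(s^2)$ gives
\[
\hth\bar HL+c\bar B(\hth)/\sqrt L\le\Pi(s^2)\bar HL+C\ell .
\]
The first term forces $\limsup\hth\le\Pi(s^2)$, and the second forces $\liminf\hth\ge s^2$. Since $\hth\ge\underline\theta$, the limit follows. If $s^2>\overline\theta$, comparison with $\overline\theta$ gives $\bar B(\hth)\le T^{o(1)}\bar B(\overline\theta)$, so $\hth\to\overline\theta$.

\medskip\noindent\textbf{Part (i).} By Theorem~\ref{thm:regret}(ii) and \eqref{eq:B}, uniformly on $\Theta$,
\begin{equation}\label{eq:deploy}
cL\le\Reg_T(\theta;M^*)=T^{(1-\theta/\sigma^2)_++o(1)},\qquad \Reg_T(\theta;M^*)\le CL\ \text{ if }\theta\ge\sigma^2 .
\end{equation}
Almost surely no $\tau_i^2$ equals $\sigma^2$. Combining \eqref{eq:limits} with \eqref{eq:deploy} leaves three cases:
\[
G=\begin{cases}
1&\text{if }\tau_0^2>\sigma^2,\\
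\infty&\text{if }\tau_0^2<\sigma^2<s^2,\\
\dfrac{\sigma^2-\Pi(\tau_0^2)}{\sigma^2-\Pi(s^2)}\in[1,\infty)&\text{if }s^2<\sigma^2 .
\end{cases}
\]
In the first two cases the UA regret is $O(L)$.

\medskip\noindent\textbf{Part (ii).} The fitted best arm is independent of the variance estimates, so $\PP(\tau_0^2<\sigma^2)=q$ under either fit. Hence $\PP(G=\infty)=q-\PP(s^2<\sigma^2)$.

For the pooled pivotal rule, $\tau_0^2=\sigma^2W_0$ and $\tau_i^2=\sigma^2W_0/W_i$, where $W_0,\dots,W_n$ are independent copies of $W$. Thus
\[
\PP(s^2<\sigma^2)=\PP\big(W_0<\min\{1,W_1,\dots,W_n\}\big)=\int_0^q(1-y)^n\,dy=\frac{1-(1-q)^{n+1}}{n+1}.
\]
This proves the first two claims.

Now take either ensemble and either fit. As $m\to\infty$, all $n+1$ simulators have best arm $1$ with probability tending to one. The variances of that arm are $\sigma^2W_0$ and $\sigma^2W_0W_i^{\pm1}$. The variables $\sqrt{d/2}\log W_i$ converge jointly to independent standard normals. These are symmetric, so $\PP(s^2<\sigma^2)$ has the same limit for both signs, namely the last display with $q=1/2$. As $n\to\infty$ with $m$ fixed, $s^2\to\infty$ almost surely, because $\min_aV_a$ has unbounded support.

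\medskip\noindent\textbf{Part (iii).} On $\{\tau_0^2>\sigma^2\}$, Plug-In has regret $O(L)$. Every $\Theta$-valued rule has regret at least $cL$ by \eqref{eq:deploy}. So $G\le1$ on an event of probability $1-q$.

\medskip\noindent\textbf{Part (iv).} Now let $s^2=\max_a\widehat\sigma_a^2$. Given the data, each difference $\widetilde\mu_a-\widetilde\mu_{a'}$ with $a\ne a'$ is a nondegenerate Gaussian. The sum in Theorem~\ref{thm:regret}(i) therefore has mean $O(L)$, and $\Obj(\theta)\le T^{(1-\theta/s^2)_++o(1)}$. With positive probability, a member has bounded means, gap at least $1$, and best-arm variance $s^2$. Hence $\Obj(\theta)\ge T^{1-\theta/s^2-o(1)}$. Both bounds are uniform on $\Theta$.

Comparison with $\Pi(s^2)$ gives $\liminf\hth_{\rm UA}\ge\Pi(s^2)\ge\Pi(\tau_0^2)$. By \eqref{eq:deploy}, $G\ge1$ almost surely, and $G=\infty$ on $\{\tau_0^2<\sigma^2<s^2\}$. That event has probability $q(1-q^{K-1})$.
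\end{proof}

\subsubsection{A growing dataset}

We work under the assumptions of Theorem~\ref{thm:joint}, so $m\ge cL$. Constants depend only on $M^*$, $\Theta$ and $\rho$. Arms are labeled as in $M^*$, and $\|\cdot\|$ is the maximum norm. Let $\widehat\Delta$ and $\widetilde\Delta$ be the differences between the two largest means of $\widehat M$ and of $\tM$. This difference is $2$-Lipschitz in the mean vector. Write $\widehat\sigma=\widehat\sigma_1$ and $W_0=\widehat\sigma^2/\sigma^2$. We regard Plug-In as the ensemble with $Z=0$ and $V=1$.

The Chernoff bound on either tail of $W$ at $x$ is $\exp\{-\frac d2(x-1-\log x)\}$. Together with Gaussian tail bounds, it lets us fix $A_1$ such that $\PP(\widehat M\notin\cE(A_1))\le T^{-2}$. Call the data \emph{regular} if $\widehat M\in\cE(A_1)$, and \emph{accurate} if in addition $\|\widehat\mu-\mu\|\le\Delta/8$. When $\rho=0$, the data are accurate with probability at least $1-2T^{-2}$.

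Define
\[
\psi(u)=\frac d2f\Big(\frac{2u}d\Big),\qquad \psi_0(u)=\frac d2\log\Big(1+\frac{2u}d\Big)=-\log\E e^{-uW},\qquad u_T=\frac{dv_T}2 .
\]
Then $\psi_0'\le\psi'\le1$, $\psi(u_T)=L$, $\psi_0(u_T)=L-\Gamma_T$ and $u_T/L\to\lambda$. Also $1\le\lambda\le e^\rho$ and $1+\rho\lambda\le e^\rho$. For regular data, put
\[
u(\theta)=\frac{(\sqrt\theta x_T+\widehat\Delta)^2}{2\widehat\sigma^2},\qquad b(\theta)=Te^{-\psi(u(\theta))} .
\]
The function $b$ is decreasing. Since $u(\theta)/d$ is bounded on $\Theta$, we have uniformly there
\begin{equation}\label{eq:slope}
u(\theta)\asymp L,\qquad u'(\theta)\asymp L,\qquad -(\log b)'(\theta)\asymp L .
\end{equation}
Let $\theta_1$ solve $b(\theta_1)=1$, and let $\theta_0=\Pi(\theta_1)$. Uniformly over regular data,
\[
\theta_1=(\widehat\sigma\sqrt{2u_T}-\widehat\Delta)^2/x_T^2=\lambda\widehat\sigma^2+o(1).
\]

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
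Lemma~\ref{lem:selected}(i) shows that $\hth\to\Pi(\lambda\sigma^2)$ in probability, and hence in mean. This limit is at most $\lambda\sigma^2$, with equality under the condition of part (ii). By Theorem~\ref{thm:regret}(ii) applied to $M^*$, it remains to bound $\E B(\hth;M^*)$.

Let $\zeta=\sqrt m\,\|\widehat\mu-\mu\|$. It is independent of $W_0$, has Gaussian tails, and has a law that does not depend on $m$. For regular data and $\theta\in\Theta$,
\begin{equation}\label{eq:trueB}
\big|\log B(\theta;M^*)-L+u(\theta)W_0\big|\le C\sqrt L\,|\widehat\Delta-\Delta|\le C\zeta .
\end{equation}

\noindent\textbf{Part (i).} For a deterministic $\beta\in[1,T]$, put $u_\beta=\psi^{-1}(L-\log\beta)$. Since $\psi_0'\le\psi'$, we have $\psi_0(u_T)-\psi_0(u_\beta)\le\log\beta$. Therefore
\begin{equation}\label{eq:calibration}
T\,\E e^{-u_\beta W_0}\le\beta e^{\Gamma_T}.
\end{equation}
If the data are regular and $b(\hth)\le\beta$, then $u(\hth)\ge u_\beta$, and \eqref{eq:trueB} gives $B(\hth;M^*)\le Te^{-u_\beta W_0}e^{C\zeta}$. If $\hth\ge\sigma^2$, then $B(\hth;M^*)\le1$ by \eqref{eq:B}.

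For accurate data, Lemma~\ref{lem:selected}(i) shows that one of these alternatives holds with $\beta=C\ell\sqrt L$. By independence and \eqref{eq:calibration},
\[
\E[B(\hth;M^*);\text{accurate}]\le1+C\ell\sqrt L\,e^{\Gamma_T}\,\E e^{C\zeta}\le C\ell\sqrt L\,e^{\Gamma_T}.
\]
Since $B\le T$, irregular data contribute at most $1$. So do all inaccurate data when $\rho=0$.

When $\rho>0$, apply Lemma~\ref{lem:selected}(ii) to regular but inaccurate data, with $\beta=e^{C\sqrt L}$. Their contribution is at most
\[
1+e^{C\sqrt L}e^{\Gamma_T}\,\E\big[e^{C\zeta};\,\zeta>\sqrt m\,\Delta/8\big]\le1+e^{C\sqrt L-cm}e^{\Gamma_T}\le1+e^{\Gamma_T}.
\]
This proves (i).

\medskip\noindent\textbf{Part (ii).} Let $w_*=1/(1+\rho\lambda)$, so that $\lambda\sigma^2w_*\ge\sigma^2e^{-\rho}>\underline\theta$. Choose a small compact neighborhood $J$ of $w_*$ on which $\lambda\sigma^2y>\underline\theta$ for all $y\in J$. We may assume that $A_1$ was chosen with $\sigma^2J\subset[1/A_1,A_1]$ and $A_1>\|\mu\|$.

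On regular data with $\zeta\le1$ and $W_0\in J$, the data are accurate and $\theta_1>\underline\theta$. Hence $\theta_0\le\theta_1$. Lemma~\ref{lem:selected}(i) and \eqref{eq:slope} give $u(\hth)\le u_T+C\ell$. By \eqref{eq:trueB},
\[
B(\hth;M^*)\ge L^{-C}Te^{-u_TW_0}.
\]
The restrictions on $\zeta$ and, for the armwise fit, on the other arms' variances are independent of $W_0$. They hold with probability at least $c$.

Tilting the law of $W$ by $e^{-u_TW}$ gives the law of $W/(1+v_T)$. Thus
\[
T\,\E[e^{-u_TW_0};W_0\in J]=e^{\Gamma_T}\,\PP\big(W/(1+v_T)\in J\big).
\]
The last probability tends to one, because $v_T\to\rho\lambda$ and $d\to\infty$. So $\E B(\hth;M^*)\ge L^{-C}e^{\Gamma_T}$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We have $\Gamma_T=\frac d2\big(f(v_T)-\log(1+v_T)\big)$. For the pivotal rule, this vanishes and $v_T=e^{\rho_T}-1$. For the other rules, $\Gamma_T/L\to\gamma>0$ when $\rho>0$. Theorem~\ref{thm:joint} gives (i).

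If $\rho=0$, then $v_T\sim2L/d$ and $\lambda=1$. For $f(v)=v$, we have $f(v)-\log(1+v)\sim v^2/2$. For the bootstrap, $f'(v)=1-v+2v^2+O(v^3)$, so $f(v)-\log(1+v)\sim v^3/3$. This gives the stated asymptotics of $\Gamma_T$.

Under the conditions listed for efficiency, $\Gamma_T\le(1/3+o(1))\ell$, and so $\ell\sqrt Le^{\Gamma_T}=o(L)$. Under the conditions in the last column, with $c$ small enough, $L^{-C}e^{\Gamma_T}\ge L^2$.
\end{proof}

\subsubsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We change measure as in \citet{lai}, but on the offline sample.

\medskip\noindent\textbf{Part (i).} Let $\lambda=(e^\rho-1)/\rho$. Let $\PP$ and $\PP'$ be the joint laws of the data and the rule's randomization under $M^*$ and $M'$. Write $Y_{a,k}$ for the offline rewards. By the law of large numbers,
\[
\log\frac{d\PP}{d\PP'}=\sum_{a\le K,\,k\le m}\Big(\frac\rho2-(1-e^{-\rho})\frac{(Y_{a,k}-\mu_a)^2}{2\sigma^2}\Big)=\big(1-\lambda e^{-\rho}+o_{\PP}(1)\big)L .
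\]
Fix $0<\lambda'<\lambda$ and $\eta>0$, and let $E=\{\hth\le\lambda'\sigma^2\}$. Then
\[
\PP'(E)\ge(\PP(E)-o(1))\,T^{-1+\lambda e^{-\rho}-\eta}.
\]
On $E$, Theorem~\ref{thm:regret}(i) and \eqref{eq:B} give $\Reg_T(\hth;M')\ge T^{1-\lambda'e^{-\rho}-\eta}$. The expected regret under $M'$ is therefore at least
\[
(\PP(E)-o(1))\,T^{(\lambda-\lambda')e^{-\rho}-2\eta}.
\]
The exponent is positive for small $\eta$, so the hypothesis forces $\PP(E)\to0$. Theorem~\ref{thm:regret}(ii) then gives $\cR_T\ge(\lambda'-o(1))R_T^*$. Let $\lambda'\uparrow\lambda$. The same argument applies along any subsequence of horizons.

\medskip\noindent\textbf{Part (ii).} Suppose that $m\le CL$ along a subsequence. Fix $\sigma^2$, and choose $\rho>0$ so small that $\sigma^2e^\rho<\overline\theta$ and $m'=\lceil2L/(K\rho)\rceil\ge m$ along that subsequence. View the rule as receiving $m'$ samples per arm and ignoring the extra ones. Efficiency at $M'$ implies the hypothesis of (i). Since $(e^\rho-1)/\rho>1$, this contradicts efficiency at $M^*$.
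\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}[Averaging over the variance]\label{lem:laplace}
Fix $v_{\max}<\infty$. For each ensemble, $\E e^{-u/V_1}\asymp e^{-\psi(u)}$ uniformly over $d\ge1$ and $0\le2u/d\le v_{\max}$.
\end{lemma}

\begin{proof}
Equality holds for $V_1=1$ and for $V_1\sim1/W$. For the bootstrap, put $v=2u/d$ and $h_v(y)=e^y-1-y+ve^{-y}$. The density of $\log W$ is proportional to $e^{-(d/2)h_0(y)}$, so
\[
\E e^{-u/W}=\int e^{-(d/2)h_v(y)}\,dy\Big/\int e^{-(d/2)h_0(y)}\,dy .
\]
The convex function $h_v$ is minimized at $y_v$, where $e^{y_v}=(1+\sqrt{1+4v})/2$. Its minimum vanishes at $v=0$ and has derivative $e^{-y_v}$ in $v$, so it equals $f(v)$.

On $[y_v-1,y_v+1]$ we have $h_v''\asymp1$. Outside this interval, convexity gives $h_v(y)-f(v)\ge c|y-y_v|$. Hence $\int e^{-(d/2)h_v}\asymp d^{-1/2}e^{-(d/2)f(v)}$. Divide by the same estimate at $v=0$.
\end{proof}

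\begin{lemma}[The selected parameter]\label{lem:selected}
Under the assumptions of Theorem~\ref{thm:joint}, the following hold for large $T$.
\begin{enumerate}[label=(\roman*)]
\item For all four rules and accurate data, $|\hth-\theta_0|\le C\ell/L$. Moreover, either $b(\hth)\le C\ell\sqrt L$ or $\hth\ge\sigma^2$.
\item If $\rho>0$, then for the three UA rules and regular data, either $b(\hth)\le e^{C\sqrt L}$ or $\hth\ge\sigma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix regular data. Probabilities and expectations in this proof are over the member $\tM$.

\medskip\noindent\textbf{Step 1: truncation.} Choose $C_1$ such that $u(\theta)\le C_1L$ on $\Theta$ for all regular data. By the Chernoff and Gaussian tail bounds, there is a constant $A>\max\{A_1,2/\Delta\}$ such that
\[
\PP(\tM\notin\cE(A))\le T^{-C_1-4}.
\]
The regret of a member is at most $2T\|\widetilde\mu\|$. By the Cauchy--Schwarz inequality, members outside $\cE(A)$ contribute at most $1$ to $\Obj$.

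Let $\mathcal V$ be the event that all variances of $\tM$ lie in $[1/A,A]$. It depends only on $V$, and $V_1\asymp1$ on it. Since $e^{-\psi(u(\theta))}\ge T^{-C_1}$, Lemma~\ref{lem:laplace} gives
\begin{equation}\label{eq:V}
T\,\E[e^{-u(\theta)/V_1};\mathcal V]\asymp b(\theta).
\end{equation}
For a member of $\cE(A)$ whose best arm has variance $\widehat\sigma^2V_1$, the bound $m\ge cL$ gives
\begin{equation}\label{eq:memberB}
\big|\log B(\theta;\tM)-L+u(\theta)/V_1\big|\le C\sqrt L\,|\widetilde\Delta-\widehat\Delta|\le C\|Z\| .
\end{equation}

\medskip\noindent\textbf{Step 2: near members.} Call a member of $\cE(A)$ \emph{near} if $\|\widetilde\mu-\widehat\mu\|\le\Delta/8$, and \emph{far} otherwise. Suppose that the data are accurate. Near members then have best arm $1$ and gap at least $\Delta/2$, so Theorem~\ref{thm:regret}(ii) applies to them. Moreover,
\[
\bar H:=\E[H(\tM);\text{near}]\asymp1,\qquad \E[B(\theta;\tM);\text{near}]\asymp b(\theta).
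\]
The second estimate follows from \eqref{eq:V}, \eqref{eq:memberB} and the independence of $Z$ and $V$. For its upper bound, use $\E e^{C\|Z\|}<\infty$. For its lower bound, restrict to $\mathcal V\cap\{\|Z\|\le1\}$, on which the member is near.

\medskip\noindent\textbf{Step 3: far members.} Plug-In has no far members. If $\rho=0$, far members contribute at most $CTe^{-cm}\le1$.

If $\rho>0$, the fit is pooled and $m\asymp L$. On $\cE(A)$, Theorem~\ref{thm:regret}(i) gives
\begin{equation}\label{eq:far}
\Reg_T(\theta;\tM)\le e^{C\sqrt L}\big(1+Te^{-u(\theta)/V_1}\big)\sum_{a\ne a'}\frac1{\max\{|\widetilde\mu_a-\widetilde\mu_{a'}|,1/T\}} .
\end{equation}
The Lebesgue integral of the sum over $[-A,A]^K$ is $O(L)$. The density of $\widetilde\mu$ is at most $Cm^{K/2}$ everywhere, and at most $Cm^{K/2}e^{-cm}$ where $\|\widetilde\mu-\widehat\mu\|>\Delta/8$. By independence and \eqref{eq:V}, far members contribute at most $e^{C\sqrt L-cm}(1+b(\theta))\le1+b(\theta)$.

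Combining Steps 1--3, for accurate data and all $\theta\in\Theta$ we obtain
\begin{equation}\label{eq:objective}
cb(\theta)/\sqrt L-C\ell\le\Obj(\theta)-\theta\bar HL\le Cb(\theta)+C\ell .
\end{equation}

\medskip\noindent\textbf{Step 4: proof of (i).} Suppose that $\theta_1\le\overline\theta$, so that $b(\theta_0)\le1$. Comparing $\hth$ with $\theta_0$ in \eqref{eq:objective} gives
\begin{equation}\label{eq:balance}
(\hth-\theta_0)\bar HL+cb(\hth)/\sqrt L\le C\ell .
\end{equation}
Hence $\hth\le\theta_0+C\ell/L$ and $b(\hth)\le CL^{3/2}$. If $\hth<\theta_0$, then $\theta_0>\underline\theta$, so $b(\theta_0)=1$. In that case \eqref{eq:slope} gives $\theta_0-\hth\le C\ell/L$. Substituting $|\hth-\theta_0|\le C\ell/L$ back into \eqref{eq:balance} gives $b(\hth)\le C\ell\sqrt L$.

Suppose instead that $\theta_1>\overline\theta$. Then $\theta_0=\overline\theta$ and $b(\overline\theta)>1$, and \eqref{eq:objective} gives $b(\hth)\le CL^{3/2}b(\overline\theta)$. By \eqref{eq:slope}, $\hth\ge\overline\theta-C\ell/L\ge\sigma^2$.

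\medskip\noindent\textbf{Step 5: proof of (ii).} Integrating \eqref{eq:far} over all of $\cE(A)$ and using Step 1 gives
\[
\Obj(\theta)\le e^{C\sqrt L}(1+b(\theta)).
\]
For a lower bound, restrict to members with $Z_a\in[1/2,1]$ at the best arm of $\widehat M$ and $Z_a\in[-1,0]$ at the other arms. This event has constant probability, is independent of $V$, and implies $\widetilde\Delta\ge c/\sqrt m$. Theorem~\ref{thm:regret}(i), \eqref{eq:V} and \eqref{eq:memberB} give $\Obj(\theta)\ge cb(\theta)/L$.

Comparing $\hth$ with $\theta_0$, we conclude that $b(\hth)\le e^{C\sqrt L}(1+b(\theta_0))$. If $b(\theta_0)\le1$, this is the first alternative. Otherwise $\theta_0=\overline\theta$, and \eqref{eq:slope} gives $\hth\ge\overline\theta-C/\sqrt L\ge\sigma^2$.
\end{proof}

\end{document}
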